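\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bO}{\mathbf{O}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{A Characterization of Coherent Multi-Stage Decision Making\\ with Dempster-Shafer Belief Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
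Our aim is to determine which decision criteria can be used in multi-stage problems described by Dempster-Shafer belief functions. We call a criterion coherent if folding back a decision tree with it never selects a strictly dominated strategy. When all chance nodes are probabilistic, coherence leads to Jaffray's linear utility. We prove that once a single non-Bayesian belief function is allowed at chance nodes, a criterion is coherent if and only if it always maximizes the belief of one fixed goal, or always maximizes its plausibility. We assume neither transitivity, completeness, continuity nor independence of choices. The result holds for Dempster's rule and for every other continuous reduction rule that commutes with changes of frame and extends the probability calculus. We determine all such rules. We then characterize the preferences that allow substitution in compound lotteries. With $r$ ranked outcomes, the continuous ones need utilities of dimension at least $r-1$, so intervals suffice only for $r\le3$. Exactly $2^{r-1}$ are complete and satisfy independence, and these are lexicographic. Finally, we classify every rational linear utility as polynomial or NP-hard to optimize over whole strategies.
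\end{abstract}

\section{Introduction}

Our aim in this article is to find all the ways of making decisions, stage by stage, that are compatible with the Dempster-Shafer (D-S) calculus of belief functions \cite{Dempster,Shafer76}. For the probability calculus the answer is classical: a decision-maker (DM) who wants to avoid dominated strategies should maximize expected utility. For the D-S calculus we find a different answer. The DM should fix one goal, such as ``at least \$50'', and maximize its belief or its plausibility. Anything else can serve only to break ties.

Many criteria have been proposed for a single choice between belief function lotteries (see the review \cite{Denoeux19}). They include Jaffray's linear utility \cite{Jaffray89}, Strat's Hurwicz-type criterion \cite{Strat} and Smets' pignistic criterion \cite{Smets05}. Den\oe ux and Shenoy \cite{DS} argued that a utility theory for D-S belief functions ought to be built on Dempster's rule. They used this rule to reduce compound lotteries, and they derived interval-valued utilities. In their derivation, however, the compound lottery that is reduced has a Bayesian first stage, and for such a lottery Dempster's rule gives an ordinary mixture. This leaves open what the rule implies when an ambiguous event comes first and a decision comes afterwards.

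There is an extensive literature on the difficulties of non-expected utility in decision trees \cite{Hammond,Machina,Seidenfeld}. We borrow from it, and in particular from Jaffray \cite{Jaffray99}, the use of dominated strategies as a test of rationality. Particular criteria, such as those of Hurwicz and Choquet, are known to be unsuitable for folding back \cite{FBG,Giang}. The consistent criteria have been characterized under complete ignorance, where an option is just a set of outcomes \cite{Giang,NP}. To our knowledge, no such characterization was available for belief functions.

Our main result, Theorem \ref{th:main}, provides one. It excludes every criterion that ranks probabilistic lotteries by expected utility with three or more utility levels. The other results show what can and cannot be done about this. Replacing Dempster's rule does not help, nor does letting preferences vary from node to node. Vector-valued and lexicographic utilities do work, and we describe those that do. Optimizing over whole strategies also works, but it is NP-hard except in two cases.

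The article is organized in the following way. Section \ref{sec:basic} recalls belief function lotteries and their utilities. Section \ref{sec:rules} determines the rules for reducing compound lotteries. Section \ref{sec:coherent} contains the main theorem and a theorem on sure loss. Section \ref{sec:utility} gives two representation theorems for preferences, and Section \ref{sec:complexity} treats computation. We discuss earlier theories in Section \ref{sec:comparison} and conclude in Section \ref{sec:conclusion}.

\section{Basic Definitions and Den\oe ux-Shenoy's Utility Theory}
\label{sec:basic}

In this section, we fix notation and recall the parts of \cite{DS} and \cite{Jaffray89} that we need.

\subsection{Belief function lotteries}

A \emph{basic probability assignment} (BPA) on a finite set $\Omega$ is a probability distribution $m$ on the nonempty subsets of $\Omega$. Sets of positive mass are \emph{focal}, and $m$ is \emph{Bayesian} if they are all singletons. Belief and plausibility are given by
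\[
\Bel_m(A)=\sum_{B\subseteq A}m(B),\qquad \Pl_m(A)=1-\Bel_m(\Omega\setminus A).
\]
The BPA with the single focal set $A$ is written $\delta_A$, or $\delta_x$ if $A=\{x\}$. The BPA $\delta_\Omega$ is called \emph{vacuous}. A map $f:\Omega\to\Omega'$ sends $m$ to the BPA $f(m)$ obtained by moving the mass of each set to its image. We write $m\cup m'$ for the distribution of the union of independent draws from $m$ and $m'$. Its belief function is $\Bel_m\Bel_{m'}$.

Let $\bO=\{O_1,\dots,O_r\}$, $r\ge2$, be a set of outcomes, partially ordered by desirability, with a best element $O_1$ and a worst element $O_r$. We say that the outcomes are \emph{ranked} if $O_1>\dots>O_r$. A \emph{lottery} is a BPA on $\bO$, and $\cL$ is the set of lotteries.

Let $\cA$ be the family of nonempty proper subsets of $\bO$, and let $V$ be the vector space spanned by differences of lotteries. By M\"obius inversion, the numbers $d_A=\sum_{B\subseteq A}d(B)$, $A\in\cA$, form a system of linear coordinates on $V$. Thus $(L-L')_A=\Bel_L(A)-\Bel_{L'}(A)$. For $B\subseteq\bO$, possibly empty, let $\tau_B$ be the linear map that moves the mass of each set $A$ to $A\cup B$. In coordinates,
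\begin{equation}
\label{eq:tau}
(\tau_Bd)_A=d_A\ \text{ if }B\subseteq A,\qquad(\tau_Bd)_A=0\ \text{ otherwise.}
\end{equation}

\subsection{Utilities and goals}

A \emph{utility} is a real function $u$ on the nonempty subsets of $\bO$. We extend it linearly to $\cL$ and $V$, so that $u(L)=\sum_AL(A)u(A)$. Jaffray's theory ranks lotteries by one utility. Den\oe ux and Shenoy's theory uses two, the endpoints of an interval, and prefers $L$ to $L'$ when both endpoints do.

M\"obius inversion gives
\begin{equation}
\label{eq:mobius}
u(L)=u(\bO)+\sum_{A\in\cA}c_A\Bel_L(A),\qquad c_A=\sum_{B\supseteq A}(-1)^{|B\setminus A|}u(B).
\end{equation}
Put $\cS(u)=\{A\in\cA:c_A\ne0\}$. By \eqref{eq:tau}, $u(\tau_Bd)=\sum_{A\in\cA,\,A\supseteq B}c_Ad_A$. Downward induction on $B$ therefore shows that
\begin{equation}
\label{eq:kernel}
u(\tau_Bd)=0\text{ for all }B\quad\Longleftrightarrow\quad d_A=0\text{ for all }A\in\cS(u).
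\end{equation}

A utility is \emph{monotone} if $u(B\cup\{x\})\ge u(B\cup\{y\})$ for all $x\ge y$ and all $B\subseteq\bO$. If $x,y\in A$ and $x\ge z\ge y$, this gives $u(A)\ge u(A\cup\{z\})\ge u(A)$. For ranked outcomes, monotonicity thus says that $u(A)$ is a nondecreasing function of the best and the worst outcome in $A$. This is the dominance assumption of \cite{DS,Jaffray89}.

Let $\cU$ be the set of monotone utilities with $u(\{O_1\})=1$ and $u(\{O_r\})=0$. Replacing the elements of a set one at a time by $O_1$, or by $O_r$, shows that such utilities take values in $[0,1]$. So $\cU$ is compact and convex.

\begin{definition}[Strict dominance]
$L'$ \emph{strictly dominates} $L$ if $u(L')>u(L)$ for every $u\in\cU$.
\end{definition}

\begin{definition}[Goal criteria]
A \emph{goal} is a set $G\in\cA$ such that $y\in G$ and $x\ge y$ imply $x\in G$. A \emph{goal criterion} is a function $L\mapsto\Bel_L(G)$ or $L\mapsto\Pl_L(G)$, where $G$ is a goal.
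\end{definition}

Every goal criterion belongs to $\cU$. For ranked outcomes, the goals are $G_k=\{O_1,\dots,O_k\}$ with $1\le k<r$, and there are $2r-2$ goal criteria.

\subsection{Compound lotteries}

In a compound lottery, a BPA $m$ on $[s]=\{1,\dots,s\}$ describes which of the lotteries $L_1,\dots,L_s$ will be played. Den\oe ux and Shenoy reduce it by conditionally embedding each $L_j$ in $[s]\times\bO$, combining these embeddings with $m$ by Dempster's rule, and marginalizing to $\bO$. Focal sets $S$ of $m$ and $A_j$ of $L_j$ then produce the set $\bigcup_{j\in S}A_j$, and there is no conflict. The reduced lottery has belief function
\begin{equation}
\label{eq:dempster}
A\longmapsto\sum_Sm(S)\prod_{j\in S}\Bel_{L_j}(A),
\end{equation}
a formula due to Smets \cite{Smets93}. We call this \emph{Dempster's reduction}.

\section{Rules for Reducing Compound Lotteries}
\label{sec:rules}

Conditional embedding has alternatives \cite{BL}, and its consequences have been criticized \cite{Pearl}. In this section, we therefore consider arbitrary reduction rules and show that four assumptions determine their form.

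\subsection{Assumptions and representation theorem}

A \emph{reduction rule} assigns a BPA $R_m(L_1,\dots,L_s)$ on $\Omega$ to every BPA $m$ on $[s]$ and all BPAs $L_1,\dots,L_s$ on any finite set $\Omega$.

\begin{assumption}[Invariance]
\label{r1}
$f(R_m(L_1,\dots,L_s))=R_m(f(L_1),\dots,f(L_s))$ for every map $f:\Omega\to\Omega'$.
\end{assumption}

In words, we get the same lottery whether we reduce on the state space and then apply an act, or apply the act first.

\begin{assumption}[Sure second stage]
\label{r2}
On $\Omega=[s]$, $R_m(\delta_1,\dots,\delta_s)=m$.
\end{assumption}

\begin{assumption}[Probabilistic case]
\label{r3}
If $m$ and all $L_j$ are Bayesian, then $R_m(L_1,\dots,L_s)=\sum_jm(\{j\})L_j$.
\end{assumption}

\begin{assumption}[Continuity of the rule]
\label{r4}
$R_m$ is continuous in $(L_1,\dots,L_s)$.
\end{assumption}

\begin{theorem}[Reduction rules]
\label{th:rules}
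A rule satisfies Assumptions \ref{r1}--\ref{r4} if and only if for each $m$ there is a random vector $N=(N_1,\dots,N_s)$ of nonnegative integers such that $\{j:N_j>0\}$ has distribution $m$, $\sum_jN_j=1$ if $m$ is Bayesian, and
\begin{equation}
\label{eq:pgf}
\Bel_{R_m(L_1,\dots,L_s)}(A)=\varphi_m\bigl(\Bel_{L_1}(A),\dots,\Bel_{L_s}(A)\bigr),\qquad\varphi_m(t)=E\prod_jt_j^{N_j}.
\end{equation}
Here $0^0=1$.
\end{theorem}

\begin{proof}
Formula \eqref{eq:pgf} describes the following random set: draw $N$, make $N_j$ independent draws from each $L_j$, and take the union. This construction clearly satisfies the four assumptions. We prove the converse in two steps.

\emph{Step 1: Bayesian second stages.} For $t\in[0,1]^s$, apply $R_m$ to the BPAs $t_j\delta_1+(1-t_j)\delta_0$ on $\{0,1\}$, and let $\varphi_m(t)$ be the resulting belief of $\{1\}$. This function is continuous. Invariance under the indicator function of $A$ gives, for Bayesian $p_1,\dots,p_s$ on any $\Omega$,
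\begin{equation}
\label{eq:local}
\Bel_{R_m(p_1,\dots,p_s)}(A)=\varphi_m(p_1(A),\dots,p_s(A)),
\end{equation}
where $p_j(A)$ is the probability of $A$. In particular, Assumption \ref{r2} gives $\varphi_m(1_S)=\Bel_m(S)$ for $S\subseteq[s]$.

Take $\Omega=[s]\times[n]$, with $p_j$ uniform on the row $\{j\}\times[n]$. Let $Z$ have distribution $R_m(p_1,\dots,p_s)$, and let $\pi_n(\nu)$ be the probability that $Z$ has exactly $\nu_j$ points in row $j$ for every $j$. Permutations within rows fix every $p_j$, so they fix the distribution of $Z$. Hence $Z$ is uniformly distributed given its row counts. Let $t\in[0,1)^s$, and apply \eqref{eq:local} to a set with $k_j=\lfloor nt_j\rfloor$ points in row $j$:
\[
\varphi_m(k_1/n,\dots,k_s/n)=\sum_{\nu\in\{0,\dots,n\}^s}\pi_n(\nu)\prod_j\binom{k_j}{\nu_j}\Big/\binom n{\nu_j}.
\]
The product is at most $\prod_jt_j^{\nu_j}$ and converges to this value as $n\to\infty$. This bound is summable over $\nu$. Choose a subsequence along which every $\pi_n(\nu)$ converges, say to $\pi(\nu)$. Dominated convergence gives $\varphi_m(t)=\sum_\nu\pi(\nu)\prod_jt_j^{\nu_j}$.

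Letting $t$ increase to $(1,\dots,1)$ shows that $\pi$ is a probability distribution, and the identity extends to $[0,1]^s$ by continuity. Let $N$ have distribution $\pi$. The equations $\varphi_m(1_S)=\Bel_m(S)$ say that $\{j:N_j>0\}$ has distribution $m$. If $m$ is Bayesian, then $\varphi_m$ is linear by Assumption \ref{r3}, so $\sum_jN_j=1$.

\emph{Step 2: arbitrary second stages.} Let $I$ be the set of pairs $(j,B)$ with $B$ focal for $L_j$. For a finite nonempty set $T$, let $L_j^T$ be the BPA on $I\times T$ that gives mass $L_j(B)$ to $\{(j,B)\}\times T$. Let $Z^T$ have distribution $R_m(L_1^T,\dots,L_s^T)$.

Fix $i\in I$, and let $Y^T=\{t\in T:(i,t)\in Z^T\}$. If $h:T\to T'$ is onto, then $\mathrm{id}\times h$ sends $L_j^T$ to $L_j^{T'}$, so $h(Y^T)$ is distributed as $Y^{T'}$. Taking for $h$ the indicator of a nonempty proper subset $C$ of $T$, we see that
\[
q=P(\emptyset\ne Y^T\subseteq C)
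\]
depends neither on $T$ nor on $C$. For $T=\{1,2,3\}$, the events corresponding to $C=\{1\}$ and $C=\{2\}$ are disjoint, and both lie in the event corresponding to $C=\{1,2\}$. Thus $2q\le q$, and $q=0$. So every $Y^T$ is almost surely empty or equal to $T$.

It follows that $Z^T=Z\times T$, where $Z$ is the projection of $Z^T$ on $I$. By invariance, $Z$ has distribution $R_m(p_1,\dots,p_s)$, where the Bayesian BPA $p_j$ is the projection of $L_j^T$.

Now take $T=\Omega$, and choose $f:I\times\Omega\to\Omega$ that maps each $\{(j,B)\}\times\Omega$ onto $B$. Then $f(L_j^T)=L_j$, so $f(Z\times\Omega)$ has distribution $R_m(L_1,\dots,L_s)$. This set lies in $A$ exactly when $Z\subseteq I_A=\{(j,B)\in I:B\subseteq A\}$. Since $p_j(I_A)=\Bel_{L_j}(A)$, \eqref{eq:local} gives \eqref{eq:pgf}.
\end{proof}

\begin{remark}
Dempster's reduction is the case in which all $N_j\le1$. It therefore gives the largest degrees of belief among all these rules. If $m$ is not Bayesian, every rule has $\varphi_m(t,\dots,t)<t$ for $0<t<1$. So none satisfies Pearl's sandwich principle \cite{Pearl}, which asks that a degree of belief held in every branch be held beforehand.
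\end{remark}

\subsection{Contexts}

From now on, $R$ is any rule satisfying Assumptions \ref{r1}--\ref{r4}. We also fix a class $\cM$ of permitted first-stage BPAs. It contains all Bayesian BPAs and \emph{at least one} non-Bayesian BPA, which may be arbitrarily close to a Bayesian one.

A \emph{context} is a map $C[L]=R_m(L_1,\dots,L_{j-1},L,L_{j+1},\dots,L_s)$ from $\cL$ to $\cL$, where $m\in\cM$ and the other lotteries are fixed. By Theorem \ref{th:rules}, mixing with a fixed lottery is a context. The next lemma says that repeated exposure to slight ambiguity has, up to scale, the effect of the maps $\tau_B$.

\begin{lemma}[Amplification]
\label{lem:amp}
Let $P$ be a set of pairs of lotteries such that $(L,L')\in P$ implies $(C[L],C[L'])\in P$ for every context $C$. Let $K\subseteq V$ be the closed convex cone generated by the differences $L-L'$ with $(L,L')\in P$. Then $\tau_BK\subseteq K$ for every $B\subseteq\bO$.
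\end{lemma}

\begin{proof}
As $\tau_B$ is the composition of the maps $\tau_{\{x\}}$ with $x\in B$, we may assume $B=\{x\}$. Choose a non-Bayesian $m\in\cM$. Some index, say $1$, belongs to a focal set with at least two elements. Put $M=\frac12\delta_x+\frac12\delta_\bO$ and
\[
C_\varepsilon[L]=R_m\bigl((1-\varepsilon)M+\varepsilon L,\ \delta_x,\dots,\delta_x\bigr).
\]
This is a composition of two contexts. Let $g_1(t)=\varphi_m(t,1,\dots,1)$ and $g_0(t)=\varphi_m(t,0,\dots,0)$. For $A\in\cA$,
\[
\Bel_{C_\varepsilon[L]}(A)=
\begin{cases}
g_1\bigl(\frac{1-\varepsilon}2+\varepsilon\Bel_L(A)\bigr)&\text{if }x\in A,\\
g_0\bigl(\varepsilon\Bel_L(A)\bigr)&\text{if }x\notin A.
\end{cases}
\]
Hence $(C_\varepsilon[L]-C_\varepsilon[L'])/\varepsilon\to D(L-L')$ as $\varepsilon\to0$. Here $D$ is the linear map that multiplies the coordinate $d_A$ by $a$ if $x\in A$ and by $b$ otherwise, with
\[
a=g_1'(\tfrac12)=E\bigl[N_12^{1-N_1}\bigr],\qquad b=g_0'(0)=P\bigl(N=(1,0,\dots,0)\bigr).
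\]
So $D$ sends the generators of $K$ into $K$, and $DK\subseteq K$.

The event $N=(1,0,\dots,0)$ contributes $b$ to the expectation $a$. The event that $N_1$ and some other $N_j$ are both positive has positive probability and contributes a further positive amount. Thus $a>b\ge0$. By \eqref{eq:tau}, $(D/a)^n\to\tau_{\{x\}}$, and the result follows because $K$ is a closed cone.
\end{proof}

\section{Coherent Choice in D-S Decision Trees}
\label{sec:coherent}

In this section, we define coherence and prove the main theorem. We then consider choices that depend on the node, and we show how large the losses can be.

\subsection{Decision trees}

A \emph{decision tree} is a finite rooted tree with three kinds of nodes. A leaf carries a lottery. A chance node carries a BPA from $\cM$ on its children. A decision node has two children. A \emph{strategy} selects one child at every decision node. It thereby assigns a lottery to every node: a chance node receives the reduction of its children's lotteries, and a decision node receives the lottery of its selected child. We compare strategies by their lotteries at the root.

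A \emph{choice relation} is an arbitrary binary relation $\rhd$ on $\cL$. We read $L\rhd L'$ as ``the DM is prepared to take $L$ when $L'$ is available''. A strategy is obtained by \emph{folding back} if, at every decision node, the lotteries $L$ and $L'$ that it assigns to the selected and the rejected child satisfy $L\rhd L'$ or $L=L'$.

\begin{definition}[Coherence]
A choice relation is \emph{coherent} if no strategy obtained by folding back is strictly dominated by another strategy in the same tree.
\end{definition}

\begin{example}[Two ordinary choices]
\label{ex:two}
Let $\bO=\{100,50,0\}$, in dollars, and use Dempster's reduction. Let $L_p$ pay \$100 with probability $p$ and nothing otherwise. Consider a DM who takes $L_{0.6}$ rather than a sure \$50, and a sure \$50 rather than $L_{0.4}$.

A random draw leads to one of the four branches in Table \ref{tab:ex}. In each branch, an event about which nothing is known determines whether the DM faces the choice shown or receives an unspecified prize from the set $B$.

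\begin{table}[ht]
\centering
\caption{The four branches in Example \ref{ex:two}}
\label{tab:ex}
\begin{tabular}{cccc}
\hline
Probability&$B$&Option taken&Option rejected\\
\hline
$5/14$&$\{100,50\}$&$L_{0.6}$&\$50\\
$2/14$&$\{100\}$&\$50&$L_{0.4}$\\
$5/14$&$\{50,0\}$&\$50&$L_{0.4}$\\
$2/14$&$\{0\}$&$L_{0.6}$&\$50\\
\hline
\end{tabular}
\end{table}

Compare her strategy with the one that reverses all four choices. By \eqref{eq:dempster}, both give mass $25/70$ to $\{100,50\}$, $25/70$ to $\{50,0\}$, $10/70$ to $\bO$ and $6/70$ to $\{100,0\}$. Her strategy puts the remaining $4/70$ on \$0. The reversed strategy puts it on \$100. So the DM is incoherent, whatever her attitude to ambiguity.
\end{example}

\subsection{Characterization theorem}

We say that $\rhd$ \emph{respects} a utility $u$ if $L\rhd L'$ implies $u(L)\ge u(L')$.

\begin{theorem}[Coherent choice]
\label{th:main}
A choice relation is coherent if and only if it respects some goal criterion. In particular, coherence depends neither on the rule $R$ nor on the class $\cM$.
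\end{theorem}

\begin{proof}
Suppose that $\rhd$ respects the goal criterion $\gamma$. By \eqref{eq:pgf}, applied to the goal or to its complement, the value of $\gamma$ at a chance node is a nondecreasing function of its values at the children. By induction from the leaves, a strategy obtained by folding back maximizes $\gamma$ at every node. Since $\gamma\in\cU$, it is not strictly dominated.

Conversely, suppose that $\rhd$ is coherent. Let $P$ consist of all pairs obtained from a pair $L\rhd L'$ by applying the same finite sequence of contexts to both members. The sequence may be empty. Each pair in $P$ arises from a tree with one decision node, its first member being the result of folding back.

Let $d^1,\dots,d^n$ be differences of pairs in $P$. Join the corresponding trees under a Bayesian root with arbitrary probabilities $\lambda_1,\dots,\lambda_n$. Folding back is not strictly dominated by the strategy that reverses every choice. Therefore
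\[
\min_\lambda\ \max_{u\in\cU}\ \sum_i\lambda_iu(d^i)\ge0.
\]
By the minimax theorem, some $u\in\cU$ has $u(d^i)\ge0$ for all $i$. As $\cU$ is compact, a single $u\in\cU$ is nonnegative on the differences of all pairs in $P$. Lemma \ref{lem:amp} now gives
\begin{equation}
\label{eq:allB}
u(\tau_B(L-L'))\ge0\qquad\text{whenever }L\rhd L'\text{ and }B\subseteq\bO.
\end{equation}

Since $u$ is not constant, there is a nonempty set $B$ with $c=u(B)-u(\bO)\ne0$. Choose such a set that is maximal for inclusion. Then $B\in\cA$, and by maximality
\[
u(A\cup B)=u(\bO)+c\ \text{ if }A\subseteq B,\qquad u(A\cup B)=u(\bO)\ \text{ otherwise.}
\]
So \eqref{eq:allB} says that $\rhd$ respects $L\mapsto c\,\Bel_L(B)$. Moreover, monotonicity of $u$ shows that $x\mapsto c\,1_B(x)$ is nondecreasing on $\bO$. If $c>0$, then $B$ is a goal and $\rhd$ respects its belief. If $c<0$, then $\bO\setminus B$ is a goal and $\rhd$ respects its plausibility.
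\end{proof}

\begin{remark}
\label{rem:bayes}
Suppose that only Bayesian chance nodes were allowed. The same proof, without Lemma \ref{lem:amp} and the last paragraph, shows that $\rhd$ is then coherent exactly when it respects some $u\in\cU$. This is Jaffray's linear utility. Admitting one non-Bayesian BPA shrinks the convex set $\cU$ to the finite set of goal criteria.
\end{remark}

\begin{corollary}[Expected utility has no coherent extension]
\label{cor:eu}
Let $v:\bO\to\mathbb R$ take at least three values. Suppose that $p\rhd q$ whenever $p$ and $q$ are Bayesian and $p$ gives $v$ a strictly larger expectation than $q$ does. Then $\rhd$ is incoherent.
\end{corollary}

\begin{proof}
For any goal $G$, the functions $1$, $1_G$ and $v$ are linearly independent. So there are Bayesian lotteries with $E_pv>E_qv$ and $p(G)<q(G)$. Thus $\rhd$ respects neither the belief nor the plausibility of $G$.
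\end{proof}

\subsection{Choices that depend on the node}

One might hope to restore coherence by revising utilities or pessimism indices in the light of what has been observed. The following proposition rules this out. Its proof also gives an explicit dominated strategy.

Consider trees of one fixed shape. The root has $n$ equally probable children. Each of these is a vacuous chance node with two children: a decision node between two leaves, and a \emph{side leaf}. At the $i$th decision node, the DM uses her own relation $\rhd_i$.

\begin{proposition}
\label{prop:nodes}
Let the outcomes be ranked. Suppose that folding back is never strictly dominated, however the leaves are labelled. Then some goal criterion is respected by all but at most $2r-3$ of the relations $\rhd_1,\dots,\rhd_n$.
\end{proposition}

\begin{proof}
Otherwise, each of the $2r-2$ goal criteria is violated at $2r-2$ or more nodes. We can then assign to each criterion a different node at which it is violated. At the remaining nodes we offer two identical options. Let $\iota$ be the vacuous BPA on $\{1,2\}$. For this BPA, $N_1,N_2\ge1$.

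At the node $i$ assigned to the belief of $G_k$, offer $L\rhd_iL'$ with $\Bel_L(G_k)<\Bel_{L'}(G_k)$. Label the side leaf with $M_k=\varepsilon_k\delta_{G_k}+(1-\varepsilon_k)\delta_\bO$, where $0<\varepsilon_k\le1$. Put
\[
e^k=R_\iota(L',M_k)-R_\iota(L,M_k).
\]
All focal sets of these two lotteries contain $G_k$, so $(e^k)_{G_j}=0$ for $j<k$. By \eqref{eq:pgf}, $(e^k)_{G_k}>0$, and $e^k\to0$ as $\varepsilon_k\to0$. We can therefore choose $\varepsilon_{r-1},\dots,\varepsilon_1$, in this order, so that $e=\sum_ke^k$ satisfies $e_{G_j}>0$ for all $j<r$.

Let $u\in\cU$. Every set involved contains $O_1$, so its utility depends only on its worst outcome. Writing $G_r=\bO$, we get
\[
u(e)=\sum_{j<r}\bigl(u(G_j)-u(G_{j+1})\bigr)e_{G_j}.
\]
This is nonnegative, and it is positive if $u(\bO)<1$.

Treat the nodes assigned to plausibilities symmetrically, using the complements of the goals in the side leaves. This gives a difference $e'$ with $u(e')\ge0$, and with $u(e')>0$ if $u(\bO)>0$. Reversing all choices changes the root lottery by $(e+e')/n$, which is positive for every $u\in\cU$. This contradicts the hypothesis.
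\end{proof}

\subsection{Sure loss}

Strict dominance compares two belief functions, and one could ask how much it matters. For the usual criteria, the loss can be made certain and almost total.

In this subsection, outcomes are numbers in $[0,1]$, and each tree uses finitely many of them. Let $h_\alpha(A)=\alpha\min A+(1-\alpha)\max A$. The two-parameter model of \cite{DS} evaluates a lottery by the interval with endpoints $h_\alpha(L)$ and $h_\beta(L)$. Strat's criterion is the case $\alpha=\beta$, and lower expected utility is the case $\alpha=\beta=1$.

\begin{theorem}[Sure loss]
\label{th:loss}
Use Dempster's reduction, and allow vacuous chance nodes. Let $\alpha,\beta\in(0,1]$, and let $L\rhd L'$ mean that $h_\alpha(L)>h_\alpha(L')$ and $h_\beta(L)>h_\beta(L')$. For every $\varepsilon\in(0,1/2)$, there is a tree in which one strategy reaches only leaves that pay $1-\varepsilon$ for sure, while folding back accepts a sure $\varepsilon$ at the root.
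\end{theorem}

\begin{proof}
Call a lottery \emph{attainable} if it results from folding back some tree in which a strategy reaches only leaves labelled $\delta_{1-\varepsilon}$. Thus $\delta_{1-\varepsilon}$ is attainable. If $L'$ is attainable and $L\rhd L'$, then $L$ is attainable: add a decision node that offers the leaf $L$ as an alternative. If $L$ and $L'$ are attainable, so is $L\cup L'$: join their trees under a vacuous node.

Suppose that $\delta_y$ is attainable, with $0<y<1$, and put $M_\lambda=(1-\lambda)\delta_{\{0,y\}}+\lambda\delta_1$. Since $M_1\rhd\delta_y$, the lottery $M_1$ is attainable. For $\theta\in\{\alpha,\beta\}$,
\begin{align*}
h_\theta(M_\lambda)&=(1-\theta)y+\lambda\,[1-(1-\theta)y],\\
h_\theta(M_\lambda\cup\delta_y)&=(1-\theta)y+\lambda\,[1-(1-\theta)y-\theta(1-y)].
\end{align*}
As $\theta(1-y)>0$, there is $\kappa\in(0,1)$ such that $M_{\kappa\lambda}\rhd M_\lambda\cup\delta_y$ for all $\lambda\in(0,1]$. By induction, every $M_{\kappa^n}$ is attainable.

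Now $h_\theta(M_{\kappa^n})\to(1-\theta)y$. Put $y'=(1-\frac12\min(\alpha,\beta))y$. For large $n$ we have $\delta_{y'}\rhd M_{\kappa^n}$, so $\delta_{y'}$ is attainable. Repeating this step, we attain a sure amount below $\varepsilon$. One more decision node gives $\delta_\varepsilon$.
\end{proof}

All focal sets compared in this proof have at most two elements. On such sets the pignistic criterion equals $h_{1/2}$, so it suffers the same loss.

\section{A Utility Theory for Compound Belief Function Lotteries}
\label{sec:utility}

In this section, we return to the axiomatic approach of \cite{DS} and require substitutability in all compound lotteries. The outcomes are ranked throughout.

\subsection{Assumptions on preferences}

Let $\succsim$ be a preference relation on $\cL$, with strict part $\succ$ and indifference $\sim$. A compound lottery is identified with its reduction.

\begin{assumption}[Quasi-order]
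\label{p1}
The relation $\succsim$ is reflexive and transitive, and $\delta_{O_1}\succ\dots\succ\delta_{O_r}$.
\end{assumption}

\begin{assumption}[Substitutability]
\label{p2}
If $L\succsim L'$, then $C[L]\succsim C[L']$ for every context $C$.
\end{assumption}

So improving one branch never makes a compound lottery worse. This goes beyond the substitutability assumption of \cite{DS}, which replaces a focal set of a simple lottery by an indifferent reference lottery.

\begin{assumption}[Continuity]
\label{p3}
The set $\{(L,L'):L\succsim L'\}$ is closed.
\end{assumption}

\subsection{Representation theorem}

We use the following theorem of Dubra, Maccheroni and Ok \cite{DMO}. Suppose that a closed, reflexive and transitive relation on the probability distributions over a finite set is preserved when both sides are mixed with a common third distribution. Then there is a set of utility functions such that $p\succsim q$ exactly when each of them has at least as large an expectation under $p$ as under $q$.

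\begin{theorem}[Vector-valued utility]
\label{th:vector}
A relation $\succsim$ satisfies Assumptions \ref{p1}--\ref{p3} if and only if there is a set $\cV$ of monotone utilities such that:
\begin{enumerate}
\item[(a)] $L\succsim L'$ if and only if $u(L)\ge u(L')$ for all $u\in\cV$;
\item[(b)] if $u\in\cV$ and $B\subseteq\bO$, then $A\mapsto u(A\cup B)$ belongs to $\cV$;
\item[(c)] for each $k<r$, some $u\in\cV$ has $u(\{O_k\})>u(\{O_{k+1}\})$.
\end{enumerate}
In this case, there is a family $\cS\subseteq\cA$ of at least $r-1$ intervals of outcomes such that
\begin{equation}
\label{eq:indiff}
L\sim L'\quad\Longleftrightarrow\quad\Bel_L(A)=\Bel_{L'}(A)\text{ for all }A\in\cS.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the assumptions hold. Let $\cV$ be the set of all utilities that $\succsim$ respects. Mixtures are contexts, so the theorem just quoted gives (a), and (c) follows from Assumption \ref{p1}. Lemma \ref{lem:amp}, applied to the pairs $L\succsim L'$, gives (b). If $x\ge y$, then $\delta_x\succsim\delta_y$, so (b) shows that every $u\in\cV$ is monotone.

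Conversely, let $\cV$ be as stated. Assumptions \ref{p1} and \ref{p3} are immediate. By (b), $L\succsim L'$ implies $L\cup M\succsim L'\cup M$ for every lottery $M$. By Theorem \ref{th:rules}, $C[L]$ is a countable mixture, with fixed weights, of unions of copies of $L$ and of fixed lotteries. Replacing the copies of $L$ by $L'$ one at a time proves Assumption \ref{p2}.

Now put $\cS=\bigcup_{u\in\cV}\cS(u)$. Then \eqref{eq:indiff} follows from (a), (b) and \eqref{eq:kernel}. Suppose that $A$ omits an outcome $z$ lying between two of its elements. A monotone utility satisfies $u(B\cup\{z\})=u(B)$ for all $B\supseteq A$, so the terms of $c_A$ in \eqref{eq:mobius} cancel in pairs. Hence every member of $\cS$ is an interval $[i,j]=\{O_i,\dots,O_j\}$.

For each $k<r$, the outcomes $O_k$ and $O_{k+1}$ are not indifferent. So some member of $\cS$ ends at $k$ or starts at $k+1$. Let $I_k$ be the longest member ending at $k$ if there is one, and the longest member starting at $k+1$ otherwise. We claim that $I_1,\dots,I_{r-1}$ are distinct.

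If not, some $I=[i,j]\in\cS$ with $1<i\le j<r$ is both the longest member starting at $i$ and the longest member ending at $j$. For every $u\in\cV$, \eqref{eq:mobius} then gives
\[
u([i,j])-u([i-1,j])=c_I=u([i,j])-u([i,j+1]).
\]
By monotonicity, the left side is nonpositive and the right side is nonnegative. So $c_I=0$ for every $u\in\cV$, which contradicts $I\in\cS$.
\end{proof}

\begin{corollary}[Dimension of utility]
\label{cor:dim}
Let $\succsim$ satisfy Assumptions \ref{p1}--\ref{p3}. If $U:\cL\to\mathbb R^n$ is continuous and $U(L)=U(L')$ implies $L\sim L'$, then $n\ge r-1$. This bound is attained. In particular, these assumptions admit a continuous real-valued utility only for $r=2$, and a continuous interval-valued utility only for $r\le3$.
\end{corollary}

\begin{proof}
Fix a lottery $M$ all of whose masses are positive. Consider the lotteries $M+d$, where $d$ is small and $d_A=0$ for $A\notin\cS$. By \eqref{eq:indiff}, $U$ is injective on this open piece of an $|\cS|$-dimensional space. Invariance of domain gives $n\ge|\cS|\ge r-1$. The bound is attained by comparing the vectors $(\Bel_L(G_1),\dots,\Bel_L(G_{r-1}))$ componentwise.
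\end{proof}

\begin{example}[Two outcomes]
\label{ex:binary}
For $r=2$, a monotone utility is $a\,\Bel_L(\{O_1\})+b\,\Pl_L(\{O_1\})$ plus a constant, with $a,b\ge0$. Condition (b) puts each of the two terms in $\cV$ separately, up to a constant. So exactly three preferences satisfy the assumptions. They compare the belief of $O_1$, its plausibility, or both at once. The last is the order that Den\oe ux and Shenoy postulate for reference lotteries.
\end{example}

\subsection{Complete preferences and the corresponding representation theorem}

We now drop continuity and keep the other two axioms of Jaffray \cite{Jaffray89}. In this subsection, $\cM$ contains the vacuous BPA $\iota$ on $\{1,2\}$.

\begin{assumption}[Completeness and independence]
\label{p4}
The relation $\succsim$ is complete. If $L\succ L'$, then $\lambda L+(1-\lambda)M\succ\lambda L'+(1-\lambda)M$ for all $M\in\cL$ and $0<\lambda<1$.
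\end{assumption}

An \emph{elimination sequence} is a chain $\bO=A_0\supset A_1\supset\dots\supset A_{r-1}$ in which $A_j$ is obtained by deleting either the worst or the best outcome of $A_{j-1}$. Put $\eta_j=1$ in the first case and $\eta_j=-1$ in the second.

We use Hausner's theorem \cite{Hausner} in the following form. Suppose that a complete and transitive relation on a finite-dimensional simplex has both its strict part and its indifference preserved by mixing with a common third point. Then it is the lexicographic order defined by a finite sequence of linear functions.

\begin{theorem}[Lexicographic utility]
\label{th:lex}
A relation satisfies Assumptions \ref{p1}, \ref{p2} and \ref{p4} if and only if, for some elimination sequence, it orders lotteries lexicographically by
\[
\bigl(\eta_1\Bel_L(A_1),\dots,\eta_{r-1}\Bel_L(A_{r-1})\bigr).
\]
There are exactly $2^{r-1}$ such relations.
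\end{theorem}

\begin{proof}
Suppose that the assumptions hold. By Hausner's theorem, $\succsim$ is the lexicographic order defined by some utilities $u_1,\dots,u_k$. Discard any $u_j$ that vanishes on the common kernel in $V$ of its predecessors.

We first show by induction that we may take $u_j(L)=\eta_j\Bel_L(A_j)$, with distinct $A_j\in\cA$ and signs $\eta_j$. Suppose that this holds for the indices below $j$, and let $W=\{d\in V:d_{A_i}=0\text{ for }i<j\}$. By subtracting multiples of earlier utilities, we may assume that $\cS(u_j)$ contains none of the earlier sets.

By Assumption \ref{p2} and \eqref{eq:pgf}, the set of pairs with $L\succsim L'$ and $L-L'\in W$ is closed under contexts. The closed cone that it generates is the half-space $H=\{d\in W:u_j(d)\ge0\}$. By Lemma \ref{lem:amp}, every $\tau_B$ preserves $H$, and hence also $H\cap(-H)$. By \eqref{eq:kernel}, every $d\in W$ with $u_j(d)=0$ then has $d_A=0$ for all $A\in\cS(u_j)$. This is impossible if $\cS(u_j)$ has two or more members. So it has exactly one, and a positive affine transformation gives $u_j$ the required form.

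Next we show that $A_{j+1}\subset A_j$. Suppose that $x\in A_{j+1}\setminus A_j$. Since the belief coordinates are independent, there are lotteries $L,L'$ that tie in the coordinates before $j$, with $L$ better in coordinate $j$ and worse in coordinate $j+1$. Then $L\succ L'$. The context $C[L]=R_\iota(L,\delta_x)$ satisfies
\[
\Bel_{C[L]}(A)=\varphi_\iota(\Bel_L(A),1)\,1_A(x),
\]
and $\varphi_\iota(\cdot,1)$ is strictly increasing. So $C[L]$ and $C[L']$ tie up to and including coordinate $j$, and $C[L']\succ C[L]$. This contradicts Assumption \ref{p2}.

Put $A_0=\bO$. No two sure outcomes are indifferent, so $A_k$ and each $A_{j-1}\setminus A_j$ are singletons. Hence $k=r-1$. The outcome deleted at step $j$ is worse than all those in $A_j$ if $\eta_j=1$, and better if $\eta_j=-1$. We thus have an elimination sequence.

Conversely, the order defined by an elimination sequence clearly satisfies Assumptions \ref{p1} and \ref{p4}. For a context $C$, \eqref{eq:pgf} gives $\Bel_{C[L]}(A_j)=g_j(\Bel_L(A_j))$, where $g_j$ is a power series with nonnegative coefficients. Each coefficient is nonincreasing in $j$, because the sets $A_j$ decrease. So each $g_j$ is either strictly increasing or constant on $[0,1]$, and if it is constant, so are all later ones. If $L$ and $L'$ first differ in coordinate $j$, then $C$ either preserves their ranking or makes them indifferent. It also preserves indifference. This proves Assumption \ref{p2}.

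Finally, there are $2^{r-1}$ elimination sequences, and the indifference relation determines the sets $A_j$.
\end{proof}

None of these preferences has a numerical parameter to assess. For instance, a DM who always deletes the worst outcome first maximizes her belief that she avoids $O_r$, then her belief that she avoids both $O_r$ and $O_{r-1}$, and so on.

\section{Optimizing over Whole Strategies}
\label{sec:complexity}

A DM who wishes to keep her utility can abandon folding back, select the best strategy at the root, and commit to it \cite{Jaffray99,Machina}. In this section, we determine when this is computationally feasible.

Fix $\bO$ and a utility $u$ with rational values, not necessarily monotone. The input of the problem $\mathrm{OPT}(u)$ is a decision tree with arbitrary BPAs at its chance nodes. Every BPA is given as a list of focal sets with rational masses. The task is to find a strategy that maximizes $u$ under Dempster's reduction.

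We use two known facts. Finding a maximum cut in a graph is NP-hard \cite{GJS}. A supermodular function on a product of finite chains, given by an evaluation oracle, can be maximized in time polynomial in the total length of the chains. The latter is submodular minimization over a ring family \cite{Schrijver}.

\begin{theorem}[Complexity dichotomy]
\label{th:complexity}
$\mathrm{OPT}(u)$ is solvable in polynomial time if $|\cS(u)|\le1$, or if $|\cS(u)|=2$ and both nonzero coefficients $c_A$ are positive. For every other $u$ it is NP-hard, even for trees with a single chance node.
\end{theorem}

\begin{proof}
\emph{The polynomial cases.} If $|\cS(u)|\le1$, folding back is optimal by \eqref{eq:dempster}. Let $\cS(u)=\{A,A'\}$, with positive coefficients. For a strategy in a subtree, let $x$ and $y$ be the resulting beliefs of $A$ and $A'$. At each node, we compute a list of strategies that contains a maximizer of $\lambda x+(1-\lambda)y$ for every $\lambda\in[0,1]$. Its length will be at most the number of leaves of the subtree. The list at the root solves the problem.

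After deleting duplicate and componentwise dominated entries, we can order a list so that $x$ increases and $y$ decreases. A leaf has one entry. At a decision node, we merge the lists of the children.

Consider a chance node whose children have lists of lengths $k_1,\dots,k_s$. By \eqref{eq:dempster}, $\lambda x+(1-\lambda)y$ is affine in each child's pair $(x_j,y_j)$, with nonnegative coefficients. So it suffices to maximize over tuples $i=(i_1,\dots,i_s)$ of list entries. On this product of chains, put
\[
X(i)=\sum_Sm(S)\prod_{j\in S}x_j(i_j),\qquad Y(i)=\sum_Sm(S)\prod_{j\in S}y_j(i_j).
\]
A product of nonnegative functions of separate variables, all monotone in the same direction, is supermodular. Hence $F_\lambda=\lambda X+(1-\lambda)Y$ is supermodular and can be maximized in polynomial time.

We bound the number of maximizers needed by the argument of Topkis \cite{Topkis}. Let $i$ maximize $F_\lambda$ and let $i'$ maximize $F_\mu$, where $\lambda<\mu$. Since $X-Y$ is nondecreasing,
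\[
F_\mu(i\vee i')-F_\mu(i')\ge F_\lambda(i\vee i')-F_\lambda(i')\ge F_\lambda(i)-F_\lambda(i\wedge i')\ge0.
\]
So maximizers can be chosen to increase with $\lambda$. The convex function $\lambda\mapsto\max_iF_\lambda(i)$ therefore has at most $1+\sum_j(k_j-1)$ linear pieces.

We find these pieces by the usual parametric search \cite{ES}. Maximize at $\lambda=0$ and $\lambda=1$. Then maximize where the two supporting lines meet, and recurse on both sides if a higher value is found. The number of maximizations is linear in the number of pieces. We keep one strategy per piece. All beliefs lie in $[0,1]$ and have denominators dividing the product of the input denominators, so all numbers have polynomial size.

\emph{The hard cases.} Choose a rational lottery $M$ with all masses positive, a set $B\subseteq\bO$, and $t\in\{0,1\}$. We consider vectors $d,e\in V$ whose coordinates vanish outside $\cS(u)$. When they are small, \eqref{eq:mobius} gives
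\begin{equation}
\label{eq:gadget}
u\bigl(\tau_B((M+d)\cup(M+e))\bigr)+t\,u(M+d)+t\,u(M+e)=\text{const}+\ell(d)+\ell(e)+Q(d,e),
\end{equation}
where, with all sums over $A\in\cS(u)$,
\[
Q(d,e)=\sum_{A\supseteq B}c_Ad_Ae_A,\qquad\ell(d)=\sum_{A\supseteq B}c_A\Bel_M(A)d_A+t\sum_Ac_Ad_A.
\]
We claim that, for suitable $M$, $B$ and $t$, there are rational $d^1,d^2,d^3\in\ker\ell$ with $Q(d^i,d^j)<0$ for $i\ne j$. If $Q(d,d)<0$ for some $d\in\ker\ell$, we take three copies of $d$. If $Q$ is positive definite on a plane in $\ker\ell$, we take three vectors at mutual angles of $120$ degrees. Rational points are dense in $\ker\ell$, so it suffices to reach one of these two situations.

\begin{enumerate}
\item Suppose that $|\cS(u)|\ge3$. Take $B=\emptyset$ and $t=0$, so that $Q$ is nondegenerate. Choose $M$ so that $b=(\Bel_M(A))_{A\in\cS(u)}$ satisfies $Q(b,b)\ne0$. Then $\ker\ell$ is the $Q$-orthogonal complement of $b$. It has dimension at least two, and $Q$ is nondegenerate on it. So $Q$ either takes a negative value there or is positive definite there.

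\item Suppose that $\cS(u)=\{A,A'\}$, with $c_{A'}<0$ and $A'\not\subseteq A$. Take $B=A'$ and $t=1$. Then $Q(d,d)=c_{A'}d_{A'}^2$. The coefficient of $d_A$ in $\ell$ is nonzero, so $\ker\ell$ contains a vector with $d_{A'}\ne0$.

\item The remaining case is $\cS(u)=\{A,A'\}$, with $c_{A'}<0<c_A$ and $A'\subset A$. Take $B=\emptyset$ and $t=0$. The vector with $d_{A'}=1$ and $d_A=-c_{A'}\Bel_M(A')/(c_A\Bel_M(A))$ lies in $\ker\ell$. As $M\to\delta_A$, we have $d_A\to0$, so eventually $Q(d,d)<0$.
\end{enumerate}

This proves the claim. Scale the three vectors so that all $M\pm d^i$ are lotteries. These data depend only on $u$.

Given a graph, replace each edge by a path of length three. This increases the size of a maximum cut by exactly twice the number of original edges. Give the original vertices color $1$, and give the two new vertices on each path colors $2$ and $3$.

Build a tree whose root is a chance node. It has one decision node as a child for each vertex $v$, and also a leaf $\delta_B$ if $B\ne\emptyset$. If $v$ has color $i$, its options are the leaves $M+\sigma_vd^i$, with $\sigma_v=\pm1$. For each edge $vw$ with colors $i$ and $j$, put weight $1/|Q(d^i,d^j)|$ on the focal set consisting of $v$, $w$ and the leaf $\delta_B$, if present. Add $t$ times this weight to each of $\{v\}$ and $\{w\}$. Normalize the weights to obtain the root BPA.

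By \eqref{eq:dempster} and \eqref{eq:gadget}, the utility of the strategy $\sigma$ is a constant minus a positive multiple of $\sum_{vw}\sigma_v\sigma_w$. An optimal strategy is therefore a maximum cut.
\end{proof}

\begin{example}[The usual criteria]
Let the outcomes have utilities $v_1>\dots>v_r$. Lower expected utility is $v_r+\sum_{k<r}(v_k-v_{k+1})\Bel_L(G_k)$. It can be optimized in polynomial time for $r\le3$ and is NP-hard for $r\ge4$. Upper expected utility has negative coefficients on the complements of the goals, so it is already NP-hard for $r=3$. The Hurwicz criterion with $0<\alpha<1$ and the pignistic criterion are NP-hard for $r=2$.
\end{example}

\section{Comparison with Earlier Decision Theories}
\label{sec:comparison}

In this section, we relate our results to the main decision theories for belief functions and to earlier work on dynamic choice.

\subsection{Comparison with the theories of Jaffray, Smets, and Den\oe ux and Shenoy}

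Den\oe ux and Shenoy \cite{DS} ask whether Jaffray's linear utility, which was motivated by sets of probabilities, also applies in the D-S theory. By Remark \ref{rem:bayes}, it does as long as no ambiguous event precedes a decision. Beyond that point it fails, unless it is a goal criterion. Corollary \ref{cor:eu} and Theorem \ref{th:loss} show that the pignistic and interval-valued criteria fail as well.

Our results do support the move to incomplete preferences made in \cite{DS}. Example \ref{ex:binary} derives their order on reference lotteries as the only incomplete one that satisfies our assumptions. For $r\ge3$, Corollary \ref{cor:dim} shows that one number cannot suffice. For $r\ge4$, however, two numbers do not suffice either.

\subsection{Comparison with Shafer's theory of goals}

Shafer \cite{Shafer16} proposes that a DM should formulate goals instead of assessing utilities, and judge acts by their beliefs and plausibilities. He argues for this on constructive grounds. Theorem \ref{th:main} reaches the same quantities from a coherence requirement that does not mention goals, and it needs no complete ranking of outcomes. It does not support adding these quantities with weights, since a positive combination of two or more distinct goal criteria respects none of them. The criteria that remain are belief function versions of Roy's safety-first rule \cite{Roy}.

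\subsection{Comparison with other results on dynamic choice}

Hammond \cite{Hammond} and Seidenfeld \cite{Seidenfeld} use decision trees to defend ordering and mixture independence. Jaffray's utility has both properties on $\cL$. The further restriction found here comes from the unions that arise at ambiguous nodes.

The closest precedents concern those unions alone. Nehring and Puppe \cite{NP} characterize the continuous orders on sets of outcomes that are preserved by adding an outcome. Giang \cite{Giang} characterizes the certainty equivalents that can be folded back under vacuous belief. Both arrive at the median of the worst outcome, the best outcome and a constant. Their options carry no probabilities. Our theorems describe what happens when mixtures and unions are both present. Huntley and Troffaes \cite{HT} determine when backward induction is valid for choice functions based on lower previsions, where strategies are not reduced to belief functions.

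Invariance arguments like those of Theorem \ref{th:rules} were used by Klawonn and Schwecke \cite{KS} to justify Dempster's combination rule, and by Bloch and Fritz \cite{BF} to characterize product measures. The limit in Step 1 is the familiar one from the proof of de Finetti's theorem. On the computational side, Choquet criteria are NP-hard in possibilistic decision trees, which use a max-min reduction \cite{FBG}, and the Hurwicz criterion is NP-hard in linear programs with belief function costs \cite{GGKZ}. Theorem \ref{th:complexity} concerns Dempster's reduction and covers every fixed rational linear utility.

\section{Summary and Conclusions}
\label{sec:conclusion}

We have characterized the choices that can be folded back in D-S decision trees without selecting a strictly dominated strategy. They are the choices that respect the belief or the plausibility of one goal. The conclusion is the same for every reduction rule satisfying Assumptions \ref{r1}--\ref{r4}, and it holds however slight the ambiguity permitted at each chance node. Requiring substitutability leads either to utilities of dimension at least $r-1$ or, under completeness and independence, to one of $2^{r-1}$ lexicographic orders.

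These results rest on two premises: strategies are evaluated through their reduced belief functions, and a choice does not depend on the payoffs in branches that did not occur. A DM who wants the trade-offs of expected utility must give up one of them. She can give up the first by propagating values or sets of probabilities through the tree, but she then no longer uses the D-S calculus to reduce compound lotteries. She can give up the second by committing to a whole strategy, at the cost described in Theorem \ref{th:complexity}.

That theorem concerns exact optimization, and its hard instances have a chance node with many children. The complexity for trees of bounded degree, and the quality of the approximations that can be found efficiently, are left for future work.

\end{document}
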